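# A Randomized Approximation Scheme for Multiplicative 0-1 Knapsack Problems with Many Disjoint Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a product of $m$ affine functions with positive integer coefficients and disjoint sets of 0-1 variables, $n$ in all, under a knapsack constraint. Kuno computed a Lagrangian lower bound for this problem in $O(n\log n)$ operations, but its ratio to the optimum can be arbitrarily small. We give a randomized algorithm that always returns a feasible solution and, with high probability, encloses the optimum within a factor $1+\varepsilon$. It uses $\tilde O(n+mB(L/\varepsilon)^2)$ operations, where $B$ is the logarithm of the total weight and $L$ bounds the logarithmic range of a single factor. For fixed $\varepsilon$ and polynomially bounded data, this is nearly linear in $n$ for every $m$. The main tool is a thinning of lists of partial solutions whose error is paid once for all lists together. Under the Strong Exponential Time Hypothesis, no scheme runs in time $\tilde O(n+\mathrm{poly}(BL/\varepsilon))$.

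**Key words:** Multiplicative programming, 0-1 knapsack problem, approximation scheme, Lagrangian relaxation, (min,+)-convolution.

## 1. Introduction

The subject of this paper is the problem

$$(\mathrm P)\quad\left|\begin{array}{ll}\text{minimize}& z(x)=\prod_{i=1}^m y_i(x),\quad\text{where } y_i(x)=\sum_{j\in N_i}c_jx_j+d_i,\\[2pt] \text{subject to}&\sum_{j\in N}a_jx_j\ge b,\quad x\in\{0,1\}^n.\end{array}\right.$$

The nonempty sets $N_1,\dots,N_m$ partition $N=\{1,\dots,n\}$, where $n\ge2$. All data are positive integers, and $A=\sum_{j\in N}a_j\ge b$. We write $w(x)=\ln z(x)$, denote the optimal value of $w$ by $w^*$, and put

$$B=\log_2(2A),\qquad L=\max\Bigl\{1,\ \max_i\ln\bigl(y_i(1,\dots,1)/d_i\bigr)\Bigr\}.$$

For an accuracy $\varepsilon\in(0,1]$, the symbol $\tilde O$ hides powers of $\log(nBL/\varepsilon)$. An *operation* is an arithmetic step, a comparison, a rounding, an evaluation of the logarithm, or the drawing of a random integer.

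Kuno [13] solved (P) by branch and bound. His main result (Theorem 3.2 there) is that a strengthened Lagrangian relaxation with a given multiplier $\lambda$ can be solved in $O(n\log n)$ operations, however large $m$ is. The resulting bound can be weak. Take $m=n=2$, $d_i=1$, $c_j=C$, $a_j=2$ and $b=1$. Then $w^*=\ln(1+C)$, while the bound is

$$\lambda+2\min\{0,\ \ln(1+C)-2\lambda\}\le w^*/2\quad\text{for all }\lambda\ge0.$$

Thus it certifies at best the square root of the optimal product.

Much has been learned about approximation since then. General schemes for products, such as that of Mittal and Schulz [15], require a fixed number of factors. Pferschy, Schauer and Thielen [16] obtained a fully polynomial scheme for the product knapsack problem by rounding logarithms. Their idea routinely gives such a scheme for (P): approximate each $\ln y_i$ within $\varepsilon/m$ and combine the factors by dynamic programming. The precision $\varepsilon/m$ is expensive, however. The dynamic program has about $m^2L/\varepsilon$ states, and Vaughn's recent bound for multiple-choice knapsack [17], applied to integers of size $mL/\varepsilon$, has the term $m^3(L/\varepsilon)^2$.

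The same difficulty arises when every $N_i$ is a singleton, so that $w$ is linear. Linear knapsack has schemes running in time $\tilde O(n+\varepsilon^{-2})$ [7, 14], and Chen, Lian, Mao and Zhang [8] have replaced the exponent 2 by that of (min,+)-convolution. These schemes control the relative error in $w$. They must therefore be run with accuracy $\varepsilon/(mL)$, and $m$ is raised to the same power as $1/\varepsilon$.

In this paper, we show that the working precision need not shrink like $1/m$. Fix $\beta\in[1,2]$ such that, for two real sequences $u,v$ of length $k$, all values $\min_{s+t=r}(u_s+v_t)$ and pairs attaining them can be computed deterministically in $\tilde O(k^\beta)$ operations. Direct evaluation gives $\beta=2$; see [3] for recent subquadratic convolution algorithms. Our main result, Theorem 3.3, finds in

$$\tilde O\bigl(n+mB(L/\varepsilon)^\beta\bigr)\tag{1.1}$$

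operations a feasible $x$ that satisfies $w(x)-\varepsilon\le w^*\le w(x)$ with high probability. For fixed $\varepsilon$ and polynomially bounded data, this is within a polylogarithmic factor of the cost of Kuno's bound. To our knowledge, no earlier scheme for (P) is nearly linear in both $n$ and $m$. The gain is in the dependence on $m$; we claim no improvement for fixed $m$.

Section 2 develops the thinning rule, which is based on local Lagrangian relaxations. Section 3 builds the algorithm on it. Section 4 shows that, under a standard hypothesis, the product of $m$ and a power of $1/\varepsilon$ in (1.1) cannot be avoided.

## 2. Local Lagrangian relaxations

We first fix the parameters. Let

$$\kappa=16+\lceil2\log_2n\rceil,\qquad M=\lceil L\rceil+\kappa^2,$$

and let $J$ be the least positive integer with $2^J\ge20(J+\kappa)^2M/\varepsilon$. Put

$$\Delta=M/2^J,\quad W_\ell=2^\ell\Delta\ \ (0\le\ell\le J),\quad \nu=2^{J+1}\kappa^2m,\quad\tau=\Delta/\nu,\quad E=(5J+3)\Delta.$$

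Then $J\ge2$, $J=\tilde O(1)$, $1/\Delta=\tilde O(1/\varepsilon)$ and $W_J=M=\tilde O(L)$. Moreover,

$$2(J+\kappa)E\le10(J+\kappa)^2\Delta\le\varepsilon/2.\tag{2.1}$$

For each *level* $\ell<J$, fix an increasing sequence $\Lambda_\ell$ of positive multipliers. Its first term is at most $\tau/A$, its last term exceeds $M$, and consecutive terms have ratio at most $1+2^{-\ell}$. We can take $|\Lambda_\ell|=\tilde O(2^\ell B)$.

### 2.1. Sketches of a list

A *list* is a finite nonempty family of points $s=(p(s),a(s))$ with a real *cost* $p(s)$ and a *weight* $a(s)\in\{0,\dots,A\}$. Each point will stand for a subset of $N$. We form the sum $S+T=\{s+t\mid s\in S,\ t\in T\}$ only for lists that concern disjoint parts of $N$.

We draw cost horizontally. A *chain* of $S$ is a sequence of points of $S$ with two properties:

- Its costs increase strictly, in steps of at most $2M$, from the least to the greatest cost in $S$.
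- The polygonal line through it is concave, and no point of $S$ lies above that line.

Chains of $S$ and $T$ give a chain of $S+T$: start at the sum of their first points and append all their edges in order of nonincreasing slope. We call this the *merged chain*.

A sublist $S'\subseteq S$ is a *sketch* of $S$ if the following hold.

**(S1)** $S'$ contains a chain of $S$.

**(S2)** For all $s\in S$, $\ell<J$ and $\lambda\in\Lambda_\ell$, some $s'\in S'$ satisfies
$$|p(s')-p(s)|\le W_\ell,\qquad p(s')-\lambda a(s')\le p(s)-\lambda a(s).$$

Low levels thus use narrow neighbourhoods and few multipliers, and high levels use wide neighbourhoods and many.

Let $q$ lie on a segment $[u,v]$, where $p(u)<p(v)$ or $u=v$. The *width* of the segment is $p(v)-p(u)$. The *slack* of $q$ is $f=\min\{p(q)-p(u),\,p(v)-p(q)\}$.

**Lemma 2.1.** *Let $S'$ be a sketch of $S$, let $s\in S$, and let $\ell<J$. There is a segment of width at most $2W_\ell$ with ends in $S'$, and a point $q$ on it with slack $f$, such that*
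$$a(q)\ge a(s),\qquad p(q)\le p(s)+2^{-\ell}f+\tau.\tag{2.2}$$

*Proof:* Translate $s$ to the origin. For $\lambda\in\Lambda_\ell$, let $s_\lambda=(p_\lambda,a_\lambda)$ be given by (S2). Then $p_\lambda\le\lambda a_\lambda$ and $|p_\lambda|\le W_\ell$, and $a_\lambda$ is an integer not exceeding $A$. In each of the following cases, $q=u=v=s_\lambda$ satisfies (2.2).

- The multiplier $\lambda$ is the smallest one and $p_\lambda\ge0$. Then $a_\lambda\ge0$ and $p_\lambda\le\lambda A\le\tau$.
- The multiplier $\lambda$ is the largest one and $p_\lambda\le0$. Then $a_\lambda\ge-W_\ell/\lambda>-1$, so $a_\lambda\ge0$.
- We have $p_\lambda=0$. Then $a_\lambda\ge0$.

If none of these occurs, there are consecutive multipliers $\lambda<\lambda'$ with $p_\lambda=-\alpha<0$ and $p_{\lambda'}=\alpha'>0$. Put $u=s_\lambda$, $v=s_{\lambda'}$, $D=\lambda\alpha'+\lambda'\alpha$ and

$$q=(\lambda\alpha'u+\lambda'\alpha v)/D.$$

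Since $a(u)\ge-\alpha/\lambda$ and $a(v)\ge\alpha'/\lambda'$, we have $a(q)\ge0$. The differences

$$p(q)-p(u)=(\alpha+\alpha')\lambda'\alpha/D,\qquad p(v)-p(q)=(\alpha+\alpha')\lambda\alpha'/D$$

are both at least $\lambda\alpha\alpha'/D$. Hence $p(q)=(\lambda'-\lambda)\alpha\alpha'/D\le2^{-\ell}f$. □

### 2.2. Rounding many lists at once

For subset sum, Kellerer et al. [12] and Bringmann and Nakos [5] keep errors from accumulating by retaining a neighbour on each side of every discarded value. When cost and weight differ, (2.2) leaves an error in each list, and these errors could add up.

However, the error is essentially proportional to the slack, and slack can absorb the rounding of a wider segment. We therefore use each level only until enough slack has been collected for the next one. Step (a) below is the pipage rounding of Ageev and Sviridenko [2].

**Theorem 2.2.** *Let $k\le\nu$. For $i=1,\dots,k$, let $S_i'$ be a sketch of $S_i$, let $s_i\in S_i$, and let $\theta_i\in(0,1]$. There are points $s'_i\in S_i'$ such that, with $\delta_i=\theta_i(p(s_i')-p(s_i))$,*
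$$\sum_{i=1}^ka(s_i')\ge\sum_{i=1}^ka(s_i),\qquad\sum_{i=1}^k\delta_i\le E.\tag{2.3}$$
*In addition, whenever $I\subseteq\{1,\dots,k\}$ or its complement consists of consecutive indices,*
$$\sum_{i\in I}\delta_i\le16M+E.\tag{2.4}$$

*Proof:* Multiply the costs in the $i$th list by $\theta_i$. This preserves (S1) and the conclusion of Lemma 2.1, which are all that we use.

*Assigning levels.* For $\ell=0,1,\dots,J-1$ in turn, apply Lemma 2.1 at level $\ell$ to every index not yet assigned. This gives points $q_i$ with slacks $f_i\le W_\ell$. If these slacks total less than $4W_\ell$, assign all remaining indices to a set $G_\ell$ and stop. Otherwise let $G_\ell$ be a minimal set of them with total slack at least $4W_\ell$, and continue.

If the process never stops, the indices left at the end form $G_J$. For $i\in G_J$, let $q_i$ be the point of cost $p(s_i)$ on the polygonal line of the chain in (S1).

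Every $i\in G_\ell$ now has a point $q_i$ on a segment of width at most $2W_\ell$ with ends in $S_i'$, and $a(q_i)\ge a(s_i)$. For $\ell<J$, the total slack in $G_\ell$ is at most $5W_\ell$. By (2.2),

$$\sum_{i=1}^k\max\{0,\ p(q_i)-p(s_i)\}\le\sum_{\ell<J}2^{-\ell}\cdot5W_\ell+k\tau\le(5J+1)\Delta.\tag{2.5}$$

*Rounding.* Call $q_i$ *fractional* if it is not an end of its segment. We process the levels in decreasing order, starting with the highest one used. At level $\ell$ we take two steps.

(a) While $G_\ell$ has at least two fractional points, take the two with the smallest indices. Move them along their segments, keeping the sum of their costs fixed, until one reaches an end. Their total weight is affine along this motion, so we can choose a direction in which it does not decrease.

(b) Suppose that $\ell\ge1$ and that one fractional point remains in $G_\ell$. The points of $G_{\ell-1}$ have not moved yet, and their total slack $F$ is at least $4W_{\ell-1}=2W_\ell$. Move the remaining point so that its cost changes by $t$, and move each $q_i$, $i\in G_{\ell-1}$, so that its cost changes by $-tf_i/F$. While the first point is on its segment we have $|t|\le F$, so the others stay on theirs. The total cost is constant and the total weight is affine in $t$. Hence the first point can be moved to one of its ends without loss of total weight.

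After level 0, at most one fractional point remains, and it belongs to $G_0$. Move it to an end of greatest weight, which adds at most $2\Delta$ to its cost. Let $s_i'$ be the final points. Together with (2.5), this proves (2.3).

For (2.4), consider the total cost of a prefix $\{1,\dots,c\}$ of the indices. A move in step (a) changes it only if exactly one of the two points belongs to the prefix. That point is then the only fractional point of $G_\ell$ in the prefix. So the net change during step (a) is a displacement of this one point, and has absolute value at most $2W_\ell$. Step (b) changes the cost of the prefix by at most $|t|\le2W_\ell$.

Over all levels, the cost of a prefix changes by less than $8M$. The cost of a set of consecutive indices therefore changes by less than $16M$. The same holds for its complement, since (a) and (b) preserve the total cost. The replacement of $s_i$ by $q_i$ and the last move together add at most $E$ to the cost of any set of indices. □

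### 2.3. Computing a sketch of a sum

Every list below is stored with a chain. Each point of a sum is stored with pointers to its two summands.

**Lemma 2.3.** *Let $S,T$ be lists with merged chain $\Gamma$. Let $S^\circ\subseteq S$ and $T^\circ\subseteq T$ be possibly empty subfamilies, each with costs in an interval of length $R$. Suppose that $R\ge M$ or $(S^\circ,T^\circ)=(S,T)$. Then a sketch of $(S^\circ+T^\circ)\cup\Gamma$, consisting of $\Gamma$ and $\tilde O(BR/\Delta)$ further points, can be computed in*
$$\tilde O\bigl(|S|+|T|+B(R/\Delta)^\beta\bigr)$$
*operations.*

*Proof:* Keeping $\Gamma$ ensures (S1), and also (S2) for the points of $\Gamma$. It remains to ensure (S2) for $S^\circ+T^\circ$. Fix $\ell<J$.

If $W_\ell\ge2R$, then $R<M$, so $(S^\circ,T^\circ)=(S,T)$. Any two costs in $S+T$ differ by at most $W_\ell$, and $\Gamma$ contains a minimizer of $p-\lambda a$ over $S+T$. Nothing more is needed.

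If $W_\ell<2R$, give each point $s$ the cell number $\lfloor2p(s)/W_\ell\rfloor$. Each of $S^\circ,T^\circ$ lies in $O(R/W_\ell)$ consecutive cells. For $\lambda\in\Lambda_\ell$, form the two sequences of cellwise minima of $p-\lambda a$, representing an empty cell by a sufficiently large number. Convolve the sequences. For each entry attained by two nonempty cells, keep the sum of the corresponding two points.

Let $s\in S^\circ$ and $t\in T^\circ$ have cell numbers adding up to $r$. The point kept for entry $r$ has Lagrangian value at most that of $s+t$, and both points have costs in $[rW_\ell/2,(r+2)W_\ell/2)$. This is (S2).

To obtain the cellwise minima, sort the points by cost, build the upper convex hull of each cell, and walk along it as $\lambda$ increases. This takes $\tilde O(|S|+|T|+|\Lambda_\ell|R/W_\ell)$ operations. The convolutions at level $\ell$ take $\tilde O(2^\ell B(R/W_\ell)^\beta)\le\tilde O(B(R/\Delta)^\beta)$ operations and yield $\tilde O(BR/\Delta)$ points. There are $J=\tilde O(1)$ levels. □

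We call this procedure MERGE.

## 3. The algorithm

As in Chan's scheme for linear knapsack [6], we merge lists along binary trees. Theorem 2.2 lets us charge one error $E$ to all merges of the same height, even when they belong to different factors. The first stage builds a list for each factor, and the second combines these lists.

### 3.1. Lists for single factors

Fix $i$ and a *scale* $Y\in\{d_i,2d_i,4d_i,\dots\}$ with $Y\le y_i(1,\dots,1)$. Each factor has $O(L)$ scales. Call $j\in N_i$ *negligible* if $c_j\le\varepsilon Y/(2n)$, and *active* if $\varepsilon Y/(2n)<c_j<2Y$. A set $X$ of active indices is represented by the point $\sum_{j\in X}(c_j/Y,a_j)$.

An active index is *small* if $c_j/Y\le\Delta$. Otherwise it belongs to the *class* $t\ge0$ for which $2^{-t}\le c_j/Y<2^{1-t}$. Only classes with $2^t<2/\Delta$ occur, so $t\le J$.

We build a tree $\mathcal T(i,Y)$ of lists in three steps. Step 2 is Bringmann's two-level colour coding [4]. To *add* several lists means to apply MERGE along a balanced binary tree, with $(S^\circ,T^\circ)=(S,T)$.

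1. Sort the small indices by increasing $c_j/a_j$. One leaf lists the prefixes of this order, from the empty prefix to the first one of cost at least 2. If there is no such prefix, it lists all prefixes.
2. For each class $t$, put its indices independently and uniformly into $2^t$ buckets. For each bucket, make $\kappa$ independent trials. In a trial, colour the indices of the bucket independently and uniformly with $\kappa^2$ colours. For each colour, create a leaf listing the empty set and the singletons of that colour, and add these $\kappa^2$ leaves. The list of the bucket is the union of the results of its $\kappa$ trials. Then add the $2^t$ bucket lists.
3. Add the at most $J+2$ lists obtained in steps 1 and 2.

At colour leaves and union nodes, all costs lie in $[0,2\kappa^2]\subseteq[0,2M]$. There we take the vertices of the upper convex hull as the chain.

The leaf of step 1 is a sketch of the list of all sets of small indices that cost no more than its last prefix. Indeed, by the greedy solution of the continuous knapsack problem, the prefixes form a chain of that list with steps at most $\Delta$. Each point lies on or below this chain, and one end of an edge over it satisfies (S2).

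The number of MERGE nodes on a path from a leaf to the root is at most

$$\lceil2\log_2\kappa\rceil+J+\lceil\log_2(J+2)\rceil\le2J+\kappa-1.\tag{3.1}$$

We now define the list $Q_i$ of factor $i$. Take every set represented at the root of some $\mathcal T(i,Y)$, and enlarge it by all indices of $N_i$ negligible at that scale. Take also the set $N_i$ itself. Represent each resulting set $X$ in $Q_i$ by the point

$$\Bigl(\ln\bigl(1+\textstyle\sum_{j\in X}c_j/d_i\bigr),\ \sum_{j\in X}a_j\Bigr).$$

All costs in $Q_i$ lie in $[0,L]$.

**Lemma 3.1.** *The lists $Q_1,\dots,Q_m$ have total size $\tilde O(n+mBL/\varepsilon)$ and are computed in $\tilde O(n+mBL/\varepsilon^\beta)$ operations. With probability at least $1-2n2^{-\kappa}$, some choice of one point from each list represents a feasible solution $x'$ with*
$$w(x')\le w^*+\varepsilon/2+(2J+\kappa)E.$$

*Proof:* We begin with the running time. Let $n(i,Y)$ be the number of active indices. The tree $\mathcal T(i,Y)$ has $O(\kappa^3/\Delta)$ leaves, which hold $\tilde O(n(i,Y)+1/\varepsilon)$ points in all.

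At a node $v$, we use Lemma 2.3 with $R=R_v$, the sum of the greatest costs of the leaves below $v$. At the root this is at most $3+2\kappa^3(J+1)$. The tree has depth $\tilde O(1)$, so $\sum_vR_v=\tilde O(1)$ and $\sum_v(R_v/\Delta)^\beta=\tilde O(\varepsilon^{-\beta})$.

The chain at a node has no more points than the leaves below it. This holds at union nodes too, because the hull vertices there belong to the children's chains. By Lemma 2.3, the tree takes $\tilde O(n(i,Y)+B\varepsilon^{-\beta})$ operations, and its root list has size $\tilde O(n(i,Y)+B/\varepsilon)$.

Each index is active at $O(\log(n/\varepsilon))$ scales. Once $N_i$ is sorted by $c_j$, the active indices form an interval, and the totals for the negligible indices are prefix sums. Summing over the $O(mL)$ trees gives the stated size and time.

Now fix an optimal solution $x^*$ with support $X^*$, and put $y_i^*=y_i(x^*)$. Let $Y_i$ be the scale with $Y_i\le y_i^*<2Y_i$. We consider only the $m$ trees $\mathcal T(i,Y_i)$. Every index of $X^*\cap N_i$ is negligible or active. The small ones have total cost less than 2, and fewer than $2^{t+1}$ belong to class $t$.

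A given index of $X^*$ in class $t$ shares its bucket with at least $\kappa$ others from $X^*$ with probability at most

$$\frac{2^{(t+1)\kappa}}{\kappa!}\,2^{-t\kappa}=\frac{2^\kappa}{\kappa!}\le2^{-\kappa}.$$

If a bucket contains at most $\kappa$ indices of $X^*$, a trial gives them distinct colours with probability at least $1/2$. At most $n$ buckets meet $X^*$. So with probability at least $1-2n2^{-\kappa}$, every bucket has a trial in which its indices of $X^*$ receive distinct colours.

Assume that this happens. At each union node, retain one such trial and contract the union node into it. The list of that trial is contained in the list of the union. We obtain a forest of binary trees with at most $\nu$ leaves. The set $X^*$ determines a stored point at each colour leaf. At each leaf of step 1, it determines a point of the list of which that leaf is a sketch.

We carry these points to the roots in rounds, using the coefficient $\theta=Y_i/y_i^*\le1$ throughout tree $i$. In round 0, apply Theorem 2.2 to the $m$ leaves of step 1 together. In round $h\ge1$, every node of height $h$ receives the sum of its children's points, and we apply Theorem 2.2 to all these nodes of the forest together. By Lemma 2.3 the theorem applies, and it leaves each node with a point of its stored list.

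No round decreases the total weight, and each increases the total $\theta$-weighted cost by at most $E$. By (3.1), there are at most $2J+\kappa$ rounds. Adding the negligible indices to the sets at the roots gives a feasible solution $x'$ represented in the lists $Q_i$. Since $\ln t\le t-1$,

$$w(x')-w^*\le\sum_{i=1}^m\frac{y_i(x')-y_i^*}{y_i^*}\le(2J+\kappa)E+\sum_{i=1}^m|N_i|\frac{\varepsilon Y_i}{2ny_i^*}\le(2J+\kappa)E+\frac\varepsilon2.\qquad\square$$

### 3.2. Combining the factors

It remains to approximate the multiple-choice knapsack problem

$$\left|\begin{array}{ll}\text{minimize}&\sum_{i=1}^mp(s_i)\\[2pt] \text{subject to}&\sum_{i=1}^ma(s_i)\ge b,\quad s_i\in Q_i,\quad i=1,\dots,m.\end{array}\right.\tag{3.2}$$

It is feasible because $N_i$ is represented in $Q_i$. Let $P^*$ be its optimal value.

Take the vertices of the upper convex hull of each $Q_i$ as its chain, and merge all these chains. Let $\bar P$ be the cost of the first point of the merged chain whose weight is at least $b$. This point is feasible, no feasible sum costs as little as its predecessor (if it has one), and the steps are at most $L$. Hence

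$$P^*\le\bar P\le P^*+L.\tag{3.3}$$

We shorten the lists by means of a random order, as He and Xu [10] did for knapsack and Vaughn [17] did for multiple-choice knapsack with small integers. In our setting the solution being followed changes in every round, and (2.4) keeps these changes under control.

Place $Q_1,\dots,Q_m$ in uniformly random order at the leaves of a binary tree of height $\lceil\log_2m\rceil\le\kappa$. If a node $v$ has $m_v$ leaves in its subtree, its *window* is the set of costs $p$ with

$$|p-m_v\bar P/m|\le\rho_v,\qquad\text{where }\rho_v=19\kappa M\sqrt{m_v}.$$

At each internal node $v$, apply MERGE to the children's lists. Let $S^\circ,T^\circ$ consist of the points in the respective children's windows, and take $R=2\rho_v\ge M$. Return the cheapest point of weight at least $b$ in the root list. Such a point always exists, because MERGE keeps the whole merged chain.

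**Lemma 3.2.** *This stage takes $\tilde O(n+mB(L/\varepsilon)^\beta)$ operations. For any outcome of the first stage, it returns a point of cost at most $P^*+\kappa E$ with probability at least $1-n2^{-\kappa}$.*

*Proof:* The chains at any one depth have at most $\sum_i|Q_i|$ points in all. Since $\beta\le2$, we have $\sum_vm_v^{\beta/2}\le\sum_vm_v\le(\kappa+1)m$. Thus $\sum_v(\rho_v/\Delta)^\beta=\tilde O(m(L/\varepsilon)^\beta)$, and the time bound follows from Lemmas 2.3 and 3.1.

Fix an optimal solution of (3.2) before the order is drawn. Let $\pi_0(v)$ be its cost on the leaves of the subtree of $v$. This is the sum of a sample of size $m_v$, taken without replacement from $m$ numbers in $[0,L]$. By Hoeffding's inequality [11], it deviates from its mean $m_vP^*/m$ by more than $t$ with probability at most $2\exp(-2t^2/(m_vL^2))$. So, except with probability at most $4me^{-2\kappa}\le n2^{-\kappa}$,

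$$|\pi_0(v)-m_vP^*/m|\le L\sqrt{\kappa m_v}\quad\text{for all }v.\tag{3.4}$$

Assume (3.4). Let $F_h$ be the set of nodes of height at most $h$ that have no ancestor of height at most $h$. We show by induction, for $h$ up to the height of the tree, that each node of $F_h$ can be given a point of its list so that:

(i) the total weight is at least $b$, and the total cost is at most $P^*+hE$;

(ii) for each node $v$ in or above $F_h$, the total cost $\pi_h(v)$ of the chosen points in its subtree satisfies $|\pi_h(v)-\pi_0(v)|\le17Mh$.

For $h=0$, take the fixed optimal solution. Suppose that (i) and (ii) hold for $h$. By (3.3) and (3.4), each $v\in F_h$ satisfies

$$|\pi_h(v)-m_v\bar P/m|\le17M\kappa+L\sqrt{\kappa m_v}+L\le\rho_v,$$

so its point lies in its window. Give each node of height $h+1$ the sum of its children's points. This sum belongs to the corresponding $S^\circ+T^\circ$. Apply Theorem 2.2 to these nodes, numbered from left to right, with all $\theta_i=1$. The other nodes of $F_{h+1}$ keep their points. Then (2.3) gives (i) for $h+1$.

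The new points represent a feasible solution of (3.2), so their total cost is at least $P^*$. Hence $\sum_i\delta_i\ge-hE$. For $v$ in or above $F_{h+1}$, the nodes of height $h+1$ in its subtree form a set $I$ of consecutive indices. Applying (2.4) to $I$ and to its complement yields

$$-16M-(h+1)E\le\sum_{i\in I}\delta_i\le16M+E.$$

By (2.1), $(h+1)E\le M$, so (ii) follows for $h+1$. At the root, (i) is the assertion of the lemma. □

### 3.3. Description of the approximation scheme

The two stages together form the following algorithm.

```
algorithm MULTI_SKETCH(ε);
begin
  for i = 1, ..., m do
  begin
    for each scale Y of factor i do build the tree T(i, Y);
    form Q_i from the root lists
  end;
  merge the chains of Q_1, ..., Q_m to locate the windows;
  put Q_1, ..., Q_m in random order on a balanced binary tree;
  for each internal node, from the bottom up, do
    MERGE its children's lists, using their windows;
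  take the cheapest root point of weight at least b;
  follow its pointers to recover x, and return x
end;
```

**Theorem 3.3.** *For every instance of (P) and every $\varepsilon\in(0,1]$, MULTI_SKETCH returns a feasible solution $x$ in*
$$\tilde O\bigl(n+mB(L/\varepsilon)^\beta\bigr)$$
*operations, and in particular in $\tilde O(n+mB(L/\varepsilon)^2)$ operations with direct convolution. With probability at least $1-1/(10n)$,*
$$w(x)-\varepsilon\le w^*\le w(x).$$

*Proof:* Feasibility was shown in Section 3.2, and the time bound follows from Lemmas 3.1 and 3.2. Both stages succeed except with probability at most $3n2^{-\kappa}<1/(10n)$. A solution of (3.2) of cost $P$ represents a solution of (P) with $w=P+\sum_i\ln d_i$. When both stages succeed, (2.1) therefore gives

$$w(x)\le w^*+\varepsilon/2+(2J+\kappa)E+\kappa E\le w^*+\varepsilon.\qquad\square$$

Running the algorithm with $\varepsilon/2$ approximates the product $z$ within a factor $1+\varepsilon$. Exact logarithms are not essential: replacing the costs in $Q_i$ by nonnegative rational lower estimates within $\varepsilon/m$ adds at most $\varepsilon$ to the error.

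Fixing variables in (P) leaves a problem of the same form and does not increase $B$ or $L$. The theorem thus applies to the subproblems of Kuno's branch-and-bound algorithm as well. The lower bound $w(x)-\varepsilon$ is valid with high probability, whereas Kuno's is always valid. Taking the best of $r$ independent runs reduces the failure probability to $(10n)^{-r}$.

## 4. Computational limits

For linear knapsack, $n$ and $1/\varepsilon$ appear in separate terms of the running time [7, 14]. Problem (P) behaves differently, because a product can express the disjunction of $m$ independent instances.

Let $T\ge2$ be an integer. Consider an instance of (P) in which every $d_i$ equals $T$ and every feasible $x$ satisfies $\sum_jc_jx_j\ge T$. Call a feasible $x$ *exact* if its support lies in a single $N_i$ and $\sum_jc_jx_j=T$.

**Lemma 4.1.** *If such an instance has an exact solution, then every feasible $x$ with $w(x)\le w^*+1/(5T)$ is exact.*

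*Proof:* For a feasible $x$, put $t_i=\sum_{j\in N_i}c_jx_j/T$. Then

$$z(x)/T^m=\prod_i(1+t_i)\ge1+\sum_it_i+\sum_{i<h}t_it_h.$$

An exact solution has $z(x)/T^m=2$. Any other feasible solution has either $\sum_it_i\ge1+1/T$, or $\sum_it_i=1$ with some $t_i\in[1/T,1-1/T]$. In the second case the last sum is at least $t_i(1-t_i)\ge1/(2T)$. In both cases, $w(x)-w^*\ge\ln(1+1/(4T))>1/(5T)$. □

A *convolution test* of length $k\ge2$ consists of integers $u_0,\dots,u_{k-1}$, $v_0,\dots,v_{k-1}$ and $g_0,\dots,g_{2k-2}$. It is *positive* if $u_s+v_t>g_{s+t}$ for some $s,t$. Encodings of one such test as a knapsack problem are known [9]. Lemma 4.1 lets us encode $m$ tests without making $\varepsilon$ smaller.

**Theorem 4.2.** *Given $m$ convolution tests of length $k$ with entries of absolute value at most $U\ge1$, one can construct in $O(mk)$ operations an instance of (P) with $m$ factors, $n=m(4k-1)$, $L=O(\log k)$ and $B=O(\log(mkU))$ that has the following property. Any feasible $x$ with $w(x)\le w^*+1/(1250k)$ reveals whether at least one test is positive.*

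*Proof:* For each test, create a set $N_i$ with three families of variables, as follows.

| Variable | $c_j$ | Tag $e_j$ |
|---|---|---|
| $s=0,\dots,k-1$ | $72k+s$ | $u_s$ |
| $t=0,\dots,k-1$ | $80k+t$ | $v_t$ |
| $r=0,\dots,2k-2$ | $98k-r$ | $-g_r-1$ |

Put $d_i=T=250k$, $V=n(U+1)+1$, $a_j=Vc_j+e_j$ and $b=VT$. The absolute values of all tags total less than $V$. Hence $x$ is infeasible if $\sum_jc_jx_j<T$ and feasible if $\sum_jc_jx_j>T$. When $\sum_jc_jx_j=T$, it is feasible if and only if $\sum_je_jx_j\ge0$.

Two coefficients $c_j$ total at most $196k$, and four total at least $288k$. Three coefficients, unless there is one from each family, total less than $244k$ or more than $256k$. An exact solution therefore consists of $s,t,r$ from one test with $r=s+t$ and $u_s+v_t>g_r$. Conversely, any such triple is an exact solution. By Lemma 4.1, $x$ is exact if and only if some test is positive. □

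Consequently, a bound of the form (1.1) with an exponent $\beta'\ge1$ would decide the disjunction of $m$ such tests in $\tilde O(mk^{\beta'}\log(2U))$ operations.

Our last result assumes the Strong Exponential Time Hypothesis (SETH) for bounded-error randomized algorithms, and concerns the usual word RAM. We use the Direct-OR theorem of Abboud, Bringmann, Hermelin and Shabtay [1]:

> Under SETH, for any $\gamma,\eta>0$, no algorithm decides in time $O(m^{1+\gamma-\eta})$ whether at least one of $m$ given subset sum instances, each with $O(\log m)$ positive integers and a target $O(m^\gamma)$, has a solution.

**Theorem 4.3.** *Assume SETH, and let $0<\xi<1$ and $C\ge1$ be constants. No algorithm for (P) finds, with probability at least $2/3$, a feasible $x$ with $w(x)\le w^*+\varepsilon$ in time*
$$\tilde O\bigl(B^C(n/\varepsilon^{1-\xi}+1/\varepsilon^C)\bigr).$$
*This holds even for instances with $L\le2$ and $n=O(m\log m)$.*

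*Proof:* Put $\gamma=1/C$ and take $m$ subset sum instances as above, with targets $T_i$. Delete every number that exceeds its own target. Choose an integer $T=O(m^\gamma\log m)$ that exceeds each target and the sum of the numbers in each instance. Add the number $T-T_i$ to instance $i$. A subset with sum $T$ must contain this new number, so it exists if and only if the original instance has a solution.

Let $N_i$ index the numbers of the enlarged instance $i$. Let both $a_j$ and $c_j$ equal the $j$th number, and put $b=d_i=T$. If this problem is infeasible, the answer is negative. Otherwise $L\le\ln3$, $B=O(\log m)$ and $n=O(m\log m)$, and Lemma 4.1 decides the disjunction from a solution of accuracy $\varepsilon=1/(5T)$. The supposed algorithm would take time

$$m^{1+\gamma(1-\xi)+o(1)}+m^{1+o(1)}=O(m^{1+\gamma-\gamma\xi/2}),$$

contradicting the Direct-OR theorem. □

Under SETH, then, the exponent of $1/\varepsilon$ in the term proportional to $m$ cannot be less than 1, and Theorem 3.3 attains $\beta\le2$. We leave open the exact exponent, and whether (1.1) can be achieved deterministically or without the factor $B$.
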